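# The cost of over-delivery on probabilistic achievement and maintenance commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic commitment puts a lower bound on what its provider will do, so the provider is free to do more. We ask whether doing more can hurt the recipient, and by how much. We consider independent providers and a recipient that observes the committed features, can only gain actions or reward from them, and has total reward in $[0,1]$. Even when this recipient is told the true influence and plans optimally for it, over-delivery on a maintenance commitment can lower its value. The worst-case loss is $1/4$ for a conventional commitment and approaches $1/e$ as intermediate probabilities are added. We then determine the worst-case loss for every pattern of features and toggles. For one provider it is $0$, $1/e$ or $1$, and exactly three patterns give $1/e$. With $n$ providers of those patterns, a recipient left with value $v$ would have had at most $v\sum_{r=0}^n\ln^r(1/v)/r!$ without the over-delivery, and this is sharp. For one maintenance feature, we compute the worst-case loss for every pair of influences. It vanishes precisely when the true hazard rate never exceeds the promised one. Finally, when the true influences are not disclosed, sufficiently many achievement commitments with at most two probabilities each can lose nearly all their planned value, whereas commitments with one probability each lose none.

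*Keywords:* Probabilistic commitment; Planning under uncertainty; Maintenance commitment; Hazard rate order; Prophet inequality

## 1. Introduction

### 1.1. Motivation

Suppose one robot promises another that a door will stay open until noon with probability at least one half. The words "at least" let the *provider* of the commitment revise its plan without renegotiating, as long as it does no less than promised. The *recipient* accepts this on the understanding that a door which stays open longer can do no harm.

That understanding can fail. Take the 1D Walk of Zhang, Durfee and Singh [1]. The recipient starts in cell 3 of a corridor with cells $0,\dots,9$ and pays one unit per step until it reaches either end. The step from cell 1 to cell 0 requires an open gate. The provider commits to keeping the gate open through time 4 with probability $1/2$.

If the gate closes at time 1 whenever the commitment fails, the recipient can head left and turn back if necessary, for an expected cost of $(3+8)/2=5.5$. Now let the provider postpone that closure to time 2, and tell the recipient so. The recipient learns nothing before time 2. Being in a cell $x\le4$ at that time costs at least $2+(x+9-x)/2=6.5$, and being in cell 5 costs 6. The gate is open at least as long in every outcome, yet the optimal cost has risen from 5.5 to 6. The early closure was serving as a warning.

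We call such an improvement in the provider's behavior *over-delivery*. Zhang et al. note that a recipient may fail to exploit a provider that exceeds its commitment, and they set this missed opportunity aside [1, Section 3.2]. The example shows an actual loss, which better planning cannot recover. We ask which commitments are exposed to this loss and how large it can be.

### 1.2. Contributions

Throughout, providers are independent, features are observed and only help (Assumption 1), and total reward lies in $[0,1]$ (Assumption 2). Our central finding is that ***the worst-case loss from over-delivery has an exact expression that depends only on how each provider's features can toggle.***

We begin with maintenance commitments that specify probabilities at one or more *checkpoints*. When checkpoints are at least two steps apart, Theorem 1 gives the exact tradeoff between planned and realized value for any number of providers. For one provider with $k$ checkpoints, the worst-case loss is $(k/(k+1))^{k+1}$. Additional checkpoints, the remedy suggested in [1], therefore do not make the planned value a guarantee.

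Theorem 2 covers providers that control several features, or features that toggle repeatedly. For a recipient that knows the true influence, it gives the following classification.

| What one provider controls | Worst-case loss |
|---|---|
| One feature that can turn on | $0$ |
| One feature that can turn off | $1/e$ |
| One feature that can turn on and then off | $1/e$ |
| Two features that can each turn on | $1/e$ |
| Anything else | $1$ |

For example, a provider that opens a door and later closes it can cost the recipient at most $1/e$. One that closes a door and later reopens it can cost nearly everything. With $n$ providers from the middle rows, the sharp bound is a Poisson distribution function. The worst-case losses for $n=1,2,3$ are about $0.368$, $0.587$ and $0.726$.

Theorem 3 computes the worst-case loss for any two influences on one maintenance feature, and identifies the weakest semantics that protects every recipient. Theorem 4 shows that if the true influences are undisclosed, a second checkpoint can destroy the guarantee that achievement commitments otherwise enjoy.

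### 1.3. Related work

The closest work is by Zhang et al. [1,2], which builds on the commitment and influence models of Witwicki and Durfee [3,4]. It studies *suboptimality*, the gap between two policies under one influence, for five interpretation strategies. It proves that the pessimistic interpretation of one achievement commitment is safe [1, Lemma 2]. It also observes that the earliest toggle need not be the worst one for maintenance. We compare values under two different influences, and our lower bounds apply to all policies.

For one provider, our constants coincide with those in the prophet inequalities of Hill and Kertz [5] for bounded dependent sequences; see also [6]. Our betting construction uses the same kind of extremal martingale, and our upper bounds use the equal-revenue argument familiar from robust pricing [7]. We show that the prophet's whole advantage can be realized by making a provider *worse*. To our knowledge this, the law for $n$ providers and the classification are new.

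Quah and Strulovici [8] compare the values of stopping and control problems by ordering ratios of discount functions. For survival functions, that is the hazard rate order [9]. The zero-loss condition in Theorem 3 is a counterpart of their comparison, and our addition is the exact loss when it fails. When action availability is redrawn at every step [10], more reliable actions always help [11]. Lemma 2 below is a similar one-step argument, of the kind used for robust MDPs [12].

Our imitation of one influence under another follows the idea of comparing sequential experiments by simulation [13]. In that setting, Whitmeyer and Williams [14] show that stochastically earlier information is better in additively separable problems. A maintenance toggle brings information and removes an option at the same moment, and the loss comes from this conflict.

## 2. Preliminaries

The providers control $d$ binary features. We write $1$ for the value $u^+$ that the recipient desires and $0$ for $u^-$. A *schedule* is an eventually constant sequence $x=(x_0,x_1,\dots)$ in $\{0,1\}^d$. We write $x\le y$ if the inequality holds for every feature at every time. An *influence* is a finitely supported distribution over schedules. Distinct providers control distinct features and are independent of each other and of the recipient, so the joint influence is a product.

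The **recipient** has a finite horizon and finitely many local states, which include the time step. At time $t$ it observes its local state $l$ and the feature vector $u$. It chooses $a$ from a finite nonempty set $A(l,u)$, receives $R(l,u,a)$, and moves according to $P_l(\cdot\mid l,a)$. Policies may randomize and use the history.

**Assumption 1.** If $u\le u'$, then $A(l,u)\subseteq A(l,u')$, and $R(l,u,a)\le R(l,u',a)$ for all $a\in A(l,u)$.

**Assumption 2.** The total reward of every feasible trajectory lies in $[0,1]$.

Assumption 1 says that features are preconditions, and it plays the role of Assumptions 1 and 2 in [1]. Assumption 2 fixes the unit in which loss is measured. We write $v^\pi(P)$ for the value of policy $\pi$ under influence $P$, and $v^*(P)$ for the optimal value. A schedule $x$ in place of $P$ denotes the deterministic influence.

### 2.1. Commitment semantics

A *maintenance feature* starts at 1, an *achievement feature* starts at 0, and each toggles at most once. Let $\tau\in\{1,2,\dots,\infty\}$ be the first time at which the feature has its new value. A commitment lists checkpoints $(T_j,p_j)$ for $j=1,\dots,k$, with $0=T_0<T_1<\dots<T_k$. The conventional commitment has $k=1$.

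A maintenance commitment has $1=p_0\ge p_1\ge\dots\ge p_k>0$ and requires $\Pr(\tau>T_j)\ge p_j$. Let $J\in\{0,\dots,k\}$ satisfy $\Pr(J\ge j)=p_j$. The *minimal enablement influence* toggles at time $T_J+1$.

An achievement commitment has $0=p_0\le p_1\le\dots\le p_k$ and requires $\Pr(\tau\le T_j)\ge p_j$. Its minimal enablement influence toggles at $T_j$ with probability $p_j-p_{j-1}$, and otherwise never.

An influence is *admissible* if it meets the requirements.

### 2.2. Over-delivery

**Definition 1.** Influence $P$ *over-delivers* on $Q$, written $P\succeq Q$, if there are jointly distributed schedules $X\sim Q$ and $Y\sim P$ with $X\le Y$. The recipient's *loss* is $v^*(Q)-v^*(P)$.

For a feature that toggles at most once, this is stochastic dominance of the toggle time in the favorable direction. The admissible influences are thus exactly those that over-deliver on the minimal enablement influence.

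### 2.3. Imitating a schedule

A recipient can behave as though an enabled feature were disabled. Call a random schedule $\hat X$ an *imitation* under the true schedule $Y$ if each $\hat X_t$ is determined by $Y_0,\dots,Y_t$ and private randomness.

**Lemma 1.** *For every policy $\pi$ and imitation $\hat X$, there is a policy, depending only on $\pi$ and the imitation rule, whose value is at least $\mathbb E[v^\pi(\hat X)\mathbf 1\{\hat X\le Y\}]$.*

**Proof.** Run $\pi$, with fresh randomness, on the observations $\hat X_t$ for as long as $\hat X_t\le Y_t$. Act arbitrarily afterwards. Condition on $(\hat X,Y)$. If $\hat X\le Y$, then by Assumption 1 every action of $\pi$ is available, the local trajectory has its law under $\hat X$, and the rewards are no smaller. Otherwise the total reward is nonnegative by Assumption 2. □

## 3. Bounds on the loss from over-delivery

### 3.1. Maintenance commitments

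Consider $n$ providers with one maintenance feature each. Provider $i$ has checkpoints $(T_{ij},p_{ij})$ for $j\le k_i$, with the corresponding variable $J_i$. Let $Q$ be the product of the minimal enablement influences, and define

$$W=\prod_{i=1}^n p_{iJ_i},\qquad \Phi(v)=\mathbb E\min\{1,\,v/W\}.$$

**Theorem 1.**

*(a) Every recipient has a policy $\pi$ and a number $v\in[0,1]$ such that $v^*(Q)\le\Phi(v)$, and $v^\pi(P)\ge v$ for all admissible product influences $P$.*

*(b) Suppose $T_{ij}-T_{i,j-1}\ge2$ for all $i,j$. There is an admissible product influence $P$, meeting every checkpoint with equality, such that for every $v\in[0,1]$ some recipient has $v^*(P)=v$ and $v^*(Q)=\Phi(v)$.*

**Proof.** (a) For $\mathbf j=(j_1,\dots,j_n)$, let $x^{\mathbf j}$ be the schedule that toggles feature $i$ at time $T_{ij_i}+1$, and let $w(\mathbf j)=\prod_i p_{ij_i}$. Set

$$v=\max_{\mathbf j}\;w(\mathbf j)\,v^*(x^{\mathbf j}).$$

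The recipient imitates a maximizing schedule and follows the optimal policy for it. Under any admissible product influence, $x^{\mathbf j}\le Y$ with probability at least $w(\mathbf j)$. Lemma 1 therefore guarantees value $v$. Moreover, $v^*(x^{\mathbf j})\le\min\{1,v/w(\mathbf j)\}$ for every $\mathbf j$. Hence $v^*(Q)\le\mathbb E\,v^*(x^{\mathbf J})\le\Phi(v)$.

(b) Let $P$ postpone each premature toggle by one step. That is, $\tau_i=T_{iJ_i}+2$ if $J_i<k_i$, and $\tau_i=T_{ik_i}+1$ otherwise. By the spacing condition, $\tau_i>T_{ij}$ exactly when $J_i\ge j$. Every checkpoint is thus met with equality.

The recipient holds a *stake*, initially $v$. For $1\le j\le k_i$, it may place bet $(i,j)$ at time $T_{i,j-1}+1$ if feature $i$ is then 1. It must settle the bet at the next step, in one of two ways:

- *Winning* is available only if feature $i$ is still 1. It multiplies the stake by $p_{i,j-1}/p_{ij}$.
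- *Losing* is always available. It sets the stake to zero.

Actions concerning different features are taken simultaneously. The only reward is $\min\{1,\text{stake}\}$, paid at the end. Both assumptions hold.

Under $Q$, bet $(i,j)$ can be placed exactly when $J_i\ge j$. The feature then stays at 1 through $T_{ij}$, so the bet can be won. Winning all available bets is optimal and gives the stake $v/W$. Thus $v^*(Q)=\Phi(v)$.

Under $P$, the bet can be placed exactly when $J_i\ge j-1$, and it can be won exactly when $J_i\ge j$. Given the history at placement, this has probability $p_{ij}/p_{i,j-1}$, independently across features. Under every policy the stake is therefore a supermartingale, so $v^*(P)\le v$. Never betting attains $v$. □

The policy in (a) needs no knowledge of $P$, while the recipient in (b) knows $P$ completely. Disclosing the true influence therefore does not improve the worst-case tradeoff. Both influences in (b) also satisfy Assumption 3 of [1], so the loss comes entirely from timing between checkpoints.

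**Corollary 1.** *For one provider with $T_j-T_{j-1}\ge2$ for all $j$, the largest loss over recipients and admissible influences is*

$$\max_{1\le j\le k}\;p_j\sum_{r=1}^{j}\Big(1-\frac{p_r}{p_{r-1}}\Big).\tag{1}$$

*It equals $p_1(1-p_1)$ for $k=1$. Its maximum over commitments with $k$ checkpoints is $(k/(k+1))^{k+1}$.*

**Proof.** Since $\Phi$ is nondecreasing, Theorem 1 shows that the largest loss is $\max_v(\Phi(v)-v)$. This function is piecewise linear, vanishes at 0 and 1, and has its breakpoints among the $p_j$. Its value at $p_j$ is the $j$th expression in (1). By the inequality of arithmetic and geometric means, that expression is at most

$$j\,p_j\big(1-p_j^{1/j}\big)\le\Big(\frac j{j+1}\Big)^{j+1}.$$

The right side increases with $j$. Equality holds at $j=k$ when $p_r=(k/(k+1))^r$ for all $r$. □

Adding a checkpoint never lowers what the recipient can guarantee, since it shrinks the admissible set. It can, however, raise the planned value $v^*(Q)$ by more than it raises the guarantee.

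### 3.2. Several features and several toggles

The *type* of a provider lists its features, giving for each an initial value and a positive limit on its number of toggles. An influence of that type is any influence on schedules that obey these limits. In particular, one provider's toggle times may depend on each other arbitrarily.

**Definition 2.** The type consisting of one achievement feature is *harmless*. The following three types are *moderate*:

1. one maintenance feature;
2. one feature that starts at 0 and toggles at most twice;
3. two achievement features.

All other types are *severe*.

Fix the types of finitely many providers. For $v\in(0,1]$, let $\Psi(v)$ be the supremum of $v^*(Q)$ over all recipients and all influences $P_i\succeq Q_i$ of these types for which $v^*(P)\le v$. Here $P$ and $Q$ are the product influences.

**Theorem 2.** *If some provider is severe, then $\Psi(v)=1$. If none is severe and $n$ are moderate, then*

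$$\Psi(v)=v\sum_{r=0}^{n}\frac{\ln^r(1/v)}{r!}.\tag{2}$$

*The supremum of the loss is $1$ in the first case. In the second case it is $0$ for $n=0$, and for $n\ge1$ it is*

$$e^{-\lambda}\sum_{r=1}^n\frac{\lambda^r}{r!},\qquad\text{where }\lambda=(n!)^{1/n}.$$

**Proof.** We first evaluate an integral. Let $n\ge1$ and $L=\ln(1/v)$. For $w$ uniform on $(0,1]^n$, the variable $\Gamma=-\sum_i\ln w_i$ has density $s^{n-1}e^{-s}/(n-1)!$. Hence

$$\int_{(0,1]^n}\min\Big\{1,\frac v{\prod_i w_i}\Big\}\,dw=\Pr(\Gamma>L)+\int_0^L\frac{e^{-L}s^{n-1}}{(n-1)!}\,ds=e^{-L}\sum_{r=0}^n\frac{L^r}{r!}.\tag{3}$$

For $n=0$, read both ends of (3) as $v$.

*Step 1: the upper bound in (2).* We assign a *cue* to each schedule $y$ of a harmless or moderate provider. For a maintenance feature, the cue is a constant and its time is 0. For the other types, all features start at 0. The cue time is then the first time $\theta$ with $y_\theta\ne0$, and the cue is $(\theta,y_\theta)$. The zero schedule has its own cue, with time $\infty$. Three facts follow.

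- The recipient learns the cue at the cue time.
- Every schedule is 0 before its cue time.
- The schedules with a given cue are totally ordered, because at most one toggle remains. For the harmless type there is only one such schedule.

Let $Y_i\sim P_i$ have cue $Z_i$. Given $Z_i=z$, list the possible schedules in decreasing order. Assign them consecutive subintervals of $(0,1]$ whose lengths are their conditional probabilities. This represents $Y_i$ as $F_i(Z_i,U_i)$, where $U_i$ is uniform and independent of $Z_i$, and $F_i(z,\cdot)$ is nonincreasing. For a harmless provider, $F_i$ ignores its second argument.

Take a coupling $X_i\le Y_i$ with $X_i\sim Q_i$. Let $\kappa_i(y)$ be the conditional law of $X_i$ given $Y_i=y$.

Now fix $w\in(0,1]^n$, with one coordinate for each moderate provider. The recipient imitates provider $i$ as follows. It uses 0 before the cue time. At the cue time it draws

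$$\hat X_i\sim\kappa_i\big(F_i(Z_i,w_i)\big),$$

independently of its other draws, and follows this schedule from then on. The drawn schedule lies below a schedule with cue $Z_i$, so it is 0 before the cue time. It thus agrees with what the recipient has already used, and $\hat X$ is an imitation.

Suppose $U_i\le w_i$ for every moderate provider. Then for all providers,

$$\hat X_i\le F_i(Z_i,w_i)\le F_i(Z_i,U_i)=Y_i.$$

This event has probability $\prod_iw_i$. It is independent of $\hat X$, which depends only on the cues and on private randomness. Let $\pi$ be optimal for $Q$, and put $G(w)=\mathbb E\,v^\pi(\hat X)$. Lemma 1 gives

$$v\ge v^*(P)\ge G(w)\prod_iw_i.$$

When $w$ is drawn uniformly, $\hat X$ has law $Q$. Hence $v^*(Q)=\int G(w)\,dw$. Since $G(w)\le\min\{1,v/\prod_iw_i\}$, equation (3) gives the upper bound.

*Step 2: the lower bound in (2).* Fix $N\ge2$ and let $p_j=1-j/N$ for $0\le j<N$. Then $J$ is uniform on $\{0,\dots,N-1\}$. For each moderate type, we construct influences $P_i\succeq Q_i$ and a game. Under $Q_i$ the game lets the recipient multiply its stake by $1/p_J$. Under $P_i$ every policy's expected multiplier is at most 1.

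For type 1, use the construction of Theorem 1(b) with $T_j=2j$. For type 2, turn the feature on deterministically and then do the same.

For type 3, the second feature turns on at time $2N-J$ under both influences. The first turns on at time $J+1$ under $Q_i$, and at time 1 under $P_i$. At time $N$ the recipient names some $j\in\{0,\dots,N-1\}$. At time $2N-j$ it may multiply its stake by $1/p_j$ if the second feature is on. If it does not, it loses the stake. Under $Q_i$ it has observed $J$ by time $N$ and names it. Under $P_i$ it has observed nothing about $J$, so naming $j$ succeeds with probability $\Pr(J\ge j)=p_j$.

Run the games of the $n$ providers in disjoint successive periods, and keep the harmless providers' features constant. Start with stake $v$ and pay $\min\{1,\text{stake}\}$ at the end. Under $P$, each period's multiplier has conditional mean at most 1, so $v^*(P)\le v$. Under $Q$,

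$$v^*(Q)\ge\mathbb E\min\Big\{1,\;v\Big/\prod_ip_{J_i}\Big\}.$$

Each $p_{J_i}$ is uniform on $\{1/N,\dots,1\}$, so the right side tends to (3) as $N\to\infty$.

*Step 3: severe types.* The table gives schedules $x^j\le y^j$ for $j=1,\dots,N$ by their toggle times. Semicolons separate features.

| Case | Initial values | $x^j$ | $y^j$ |
|---|---|---|---|
| A | $1$ | $2j-1,\ 2j+1$ | $2j,\ 2j+1$ |
| B | $1;\ 0$ | $2j-1;\ 2j$ | $2j;\ 2j$ |
| C | $1;\ 1$ | $2j-1;\ 4N-j$ | $2j;\ 4N-j$ |
| D | $0;\ 0;\ 0$ | $j;\ N+j;\ 3N-j$ | $1;\ N+j;\ 3N-j$ |

Each case has two properties.

(i) $x^j\le y^{j'}$ only if $j=j'$. In case A, $x^j$ must be 0 at time $2j'$. In the other cases, one feature forces $j\le j'$ and another forces $j\ge j'$.

(ii) For $j<j'$, the schedules $x^j,x^{j'}$ first differ strictly before $y^j,y^{j'}$ do. In cases A–C the two times are $2j-1$ and $2j$. In case D they are $j$ and a time after $N$.

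Let $Q$ and $P$ be uniform on the $x^j$ and the $y^j$ respectively. The recipient's actions are the binary vectors $a\le u$. It earns 1 if its action sequence equals some $x^j$ through a horizon beyond all the toggles, and 0 otherwise. Copying the observed features gives $v^*(Q)=1$.

By (i), a deterministic policy that succeeds under $y^j$ must play $x^j$. By (ii), it cannot also succeed under another $y^{j'}$, since it would have to act differently on identical histories. Hence $v^*(P)\le1/N$, which is at most $v$ for large $N$.

It remains to see that every severe type can realize one of the four cases, allowing a deterministic initial toggle and keeping unused features constant.

- A single severe feature starts at 1 with at least two toggles, or at 0 with at least three. It realizes A.
- Suppose there are several features and one of them can turn off. That feature and any other realize B or C.
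- Otherwise there are at least three achievement features, which realize D.

*Step 4: the loss.* For $n\ge1$, the difference $\Psi(v)-v$ equals $e^{-L}\sum_{r=1}^nL^r/r!$. Its derivative in $L$ is $e^{-L}(1-L^n/n!)$, so its maximum is at $L=(n!)^{1/n}$. □

### 3.3. Summary

The right side of (2) is the probability that a Poisson variable with mean $\ln(1/v)$ is at most $n$. Each moderate provider raises this threshold by one, and harmless providers have no effect. Once a moderate provider's cue is known, its possible schedules are totally ordered, so the recipient can hedge with a single quantile. A severe provider can present many incomparable schedules and, by over-delivering, withhold the warning that distinguishes them.

## 4. Making over-delivery safe

### 4.1. Commitments on hazard rates

We now fix both influences and let only the recipient vary. Let $Q$ and $P$ be any influences on one maintenance feature. Choose $N$ larger than all their finite toggle times, and use $\tau=N$ to denote never toggling. For $1\le t\le N$, let

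$$q_t=Q(\tau=t),\qquad h_t=P(\tau=t\mid\tau\ge t),$$

with $h_t=1$ when the conditioning event is null. The number $h_t$ is the *hazard rate* of $P$, and $h_N=1$. Starting from $m_1=1$, define

$$\hat q_t=\min\{m_t,\max\{q_t,m_th_t\}\},\qquad m_{t+1}=m_t-\hat q_t.$$

**Theorem 3.** *The maximum of $v^*(Q)-v^*(P)$ over all recipients is*

$$D=\sum_{t=1}^N\max\{0,\;m_th_t-q_t\}.$$

*Moreover, $D=0$ if and only if $h_t\le Q(\tau=t\mid\tau\ge t)$ whenever $Q(\tau\ge t)>0$.*

**Proof.** Since $h_N=1$, we have $m_{N+1}=0$, so $\hat q$ is a probability distribution. Call $t$ *exposed* if $m_th_t>q_t$. At exposed times $\hat q_t=m_th_t$, and at other times $\hat q_t=\min\{m_t,q_t\}$. Therefore

$$D=\sum_t(\hat q_t-q_t)^+=\sum_t(q_t-\hat q_t)^+.$$

*Upper bound.* The recipient turns its imitated feature off when the true feature turns off, or earlier on an independent coin toss. When $m_t>0$ we have $\hat q_t/m_t\in[h_t,1]$. The coin at time $t$ can thus be chosen to give the imitation the hazard rate $\hat q_t/m_t$. Then $\hat X\le Y$ always, and the imitated toggle time has law $\hat q$. Apply Lemma 1 to an optimal policy for $Q$. Since values lie in $[0,1]$, we get $v^*(P)\ge v^*(Q)-D$.

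*Lower bound.* Let $t^*$ be the least $t$ with $m_{t+1}=0$. No later time is exposed. Define

$$G_t=\prod_{s\ge t,\ s\text{ exposed}}(1-h_s),\qquad g_t=\begin{cases}0&\text{if }t\text{ is exposed},\\ G_t&\text{otherwise}.\end{cases}$$

At each time $t\ge1$ the recipient may stop and collect $g_t$. It may continue only if $t<N$ and the feature is 1. Stopping at $\tau$ gives $v^*(Q)\ge\sum_tq_tg_t$.

Under $P$, the optimal value just before observing time $t$ satisfies $V_N=g_N$ and

$$V_t=h_tg_t+(1-h_t)\max\{g_t,V_{t+1}\}.$$

Backward induction gives $V_t\le G_t$. Indeed, $G_t=(1-h_t)G_{t+1}$ at exposed times, and $g_t=G_t=G_{t+1}$ at the others. In both cases we also have $m_tG_t-m_{t+1}G_{t+1}=\hat q_tg_t$. Summing over $t$ gives

$$v^*(P)\le G_1=\sum_t\hat q_tg_t.$$

If $\hat q_t>q_t$, then $t$ is exposed and $g_t=0$. If $\hat q_t<q_t$, then $t$ is unexposed and $\hat q_t=m_t$, so $t\ge t^*$ and $g_t=1$. Hence

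$$v^*(Q)-v^*(P)\ge\sum_t(q_t-\hat q_t)g_t=\sum_t(q_t-\hat q_t)^+=D.$$

*The zero-loss condition.* If no time before $t$ is exposed, induction gives $m_t=Q(\tau\ge t)$. So no time is exposed exactly when the stated hazard inequalities hold. □

A provider that wants to protect every recipient's planned value must therefore promise a cap on its hazard rate at each step. Such a promise is also enough for the recipient to keep its plan unchanged.

**Lemma 2.** *Let the features be independent achievement or maintenance features. Under $Q$, let feature $i$ toggle at time $t$ with probability $\bar h_{it}$ if it has not toggled yet. Suppose the corresponding probability under $P$ is at most $\bar h_{it}$ for maintenance features and at least $\bar h_{it}$ for achievement features. Then a policy $\pi$ computed by backward induction for $Q$ satisfies $v^\pi(P)\ge v^*(Q)$.*

**Proof.** Let $V(l,u)$ be the optimal value function for $Q$. If $u\le u'$, the next feature vectors under $Q$ can be coupled in the same order. With Assumption 1, backward induction shows that $V$ is nondecreasing in $u$. Given any history, the next feature vector under $P$ stochastically dominates the one under $Q$. Accumulated reward plus $V$ is therefore a submartingale under $\pi$ and $P$. □

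For a maintenance feature, the cap reads $\Pr(\tau>t)\ge(1-\bar h_t)\Pr(\tau>t-1)$. This is linear in the provider's occupancy measure, so the provider's planning problem in [1] remains a linear program.

### 4.2. Undisclosed over-delivery on achievement commitments

By Theorem 2, providers of one achievement feature each cannot hurt a recipient that knows their true influences. A commitment, however, does not disclose the true influence. The next theorem shows when this matters.

**Theorem 4.** *Consider independent providers with one achievement commitment each, and let $Q$ be the product of their minimal enablement influences.*

*(a) If there is only one provider, or if every commitment has one checkpoint, then every recipient has a policy $\pi$ with $v^\pi(P)\ge v^*(Q)$ for all admissible product influences $P$.*

*(b) For every $\delta>0$, there are finitely many commitments with at most two checkpoints each, and a recipient with $v^*(Q)\ge1-\delta$, such that every policy has value at most $\delta$ under some admissible product influence.*

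**Proof.** (a) For one provider, let $g(s)$ be the value of an optimal policy for $Q$ when the toggle occurs at $s\in\{1,2,\dots,\infty\}$. On seeing a toggle at time $t$, imitate a toggle at a time $s\ge t$ that maximizes $g(s)$. By Lemma 1 this earns at least $\max_{s\ge t}g(s)$, which is nonincreasing in $t$ and at least $g(t)$. Its mean under any $P\succeq Q$ is therefore at least $v^*(Q)$.

For single checkpoints $(T_i,p_i)$, imitate 0 before $T_i$, and from then on imitate the value observed at $T_i$. The imitated features lie below the true ones and satisfy the hypotheses of Lemma 2. Lemma 1 completes the argument.

(b) We first describe one round, with two providers. Feature $A$ has checkpoints $(1,1/3)$ and $(3,2/3)$. Feature $B$ has checkpoint $(2,1/4)$.

At time 1, if $A$ is on, the recipient may end the round with score $2/3$. If it continues, then at time 2 it either ends the round with score $1/3$ or, if $B$ is on, bets. A bet scores 1 if $A$ is on at time 3, and 0 otherwise.

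Under $Q$, taking $2/3$ when possible, and otherwise betting when possible, has expected score

$$\frac13\cdot\frac23+\frac23\Big(\frac14\cdot\frac12+\frac34\cdot\frac13\Big)=\frac{170}{360}.$$

Let $P'$ turn $A$ on at time 1 with probability $2/3$ and otherwise never, and turn $B$ on at time 2 with certainty. This is an admissible product influence. Consider the mixture $\frac45Q+\frac15P'$.

- The event that $A$ is on at time 1 has probability $2/5$. Given this event, $B$ turns on with probability $1/2$. Continuing then yields at most $\frac12\cdot1+\frac12\cdot\frac13=\frac23$, the same as ending the round.
- The event that $A$ is off at time 1 and $B$ turns on has probability $1/5$. Its intersection with $A$ turning on at time 3 has probability $1/15$. Betting then yields $1/3$, the same as not betting.

Every policy thus has expected score at most $\frac25\cdot\frac23+\frac35\cdot\frac13=\frac{168}{360}$ under the mixture.

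Now play $K$ successive rounds with fresh providers. Pay 1 if the average score is at least $169/360$, and 0 otherwise. By Hoeffding's inequality [15], $v^*(Q)\ge1-\exp(-2K/360^2)$.

Draw from the mixture independently in each round. Under any policy, each score lies in $[0,1]$ and has conditional mean at most $168/360$ given the earlier rounds. The martingale form of the same inequality bounds the policy's value by $\exp(-2K/360^2)$. The joint law is an average of admissible product influences, so one of them gives the policy no more than this. Taking $K$ large proves the claim. □

### 4.3. Summary

Lower bounds on cumulative probabilities protect the planned value of an achievement commitment on its own, and of any collection with one checkpoint each. They can fail for a single maintenance commitment, and for several achievement commitments with intermediate checkpoints. Bounds on hazard rates protect the planned value in all these cases, and for one maintenance feature no weaker condition protects every recipient.

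## 5. Conclusion

A provider can do more than it promised in every outcome and still leave an optimal recipient worse off. For independent providers and normalized rewards, we have determined the worst-case loss for every pattern of features and toggles. The results support the view in [1] that maintenance commitments need richer specifications, and they show which detail helps: the provider should bound its risk of failing at each step, given that it has not failed yet.

Two questions remain open. Theorem 4 shows that the loss from undisclosed over-delivery on achievement commitments can approach one, but it does not give the exact loss for a fixed number of providers. Hazard caps also restrict the provider more than cumulative bounds do, and we have not quantified that cost.
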